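# EFX with Single-Good Endowments: Individual Rationality and the Price of Fairness with at Most Four Surplus Items

Claude

*Autonomous unpublished manuscript*

## Abstract

For $n\ge3$ agents with monotone valuations, a complete allocation that is envy-free up to any good (EFX) is guaranteed to exist exactly when there are at most $n+4$ goods. We show that throughout this range, EFX is compatible with individual rationality for single-good endowments. If each agent initially owns at most one good, then some complete EFX allocation leaves nobody worse off, and one can be found in polynomial time. The restriction on endowments cannot be dropped: a partial EFX allocation with just two non-singleton bundles may have no such completion, even with $n+3$ goods and additive valuations.

We use this theorem to bound the price of EFX for $p$-mean welfare under monotone subadditive valuations. With $n+c$ goods, where $0\le c\le4$ and $n>c$, the price is exactly $1+c$ for every $p<0$ and for egalitarian welfare, exactly $2^{c/n}$ for Nash welfare, and between $n$ and $n+c$ for $p\in(0,1]$. The lower bounds hold already for strictly positive additive valuations.

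## 1 Introduction

Dividing indivisible goods fairly is a basic problem in economics and computer science. Envy cannot always be avoided, so much of the literature studies relaxations of envy-freeness. One of the most demanding is *envy-freeness up to any good* (EFX), which requires envy toward a bundle to disappear whichever good is removed from it (Caragiannis et al., 2019b).

The existence of complete EFX allocations is well understood when there are *few surplus items*, that is, $m=n+c$ goods for $n$ agents and a small $c$. Amanatidis et al. (2020) proved existence for $c\le2$ and additive valuations. For arbitrary monotone valuations, Mahara (2024) proved it for $c\le3$, and Cui et al. (2026) for $c\le4$. For every $n\ge3$ and $c\ge5$, existence fails even for submodular valuations (Akrami et al., 2026).

Existence alone does not tell us what the agents give up for fairness. An agent may lose her only valuable good without any violation of EFX, provided its new owner holds nothing else. Lim et al. (2026) asked how large the resulting welfare loss can be with few surplus items, and gave bounds on this *price of EFX* for additive valuations and $c\le3$.

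The difficulty lies in allocating the last goods. A partial EFX allocation that protects each agent's most important good is easy to find, but completing a partial EFX allocation can require making someone worse off (Chaudhury et al., 2024). This leads to our main question: if every agent is promised the value of one designated good, can a complete EFX allocation keep all these promises?

### 1.1 Our Contributions

In Section 3, we answer this question positively for all monotone valuations and $m\le n+4$, provided the designated goods are distinct (Theorem 3.1). This strengthens the existence theorem of Cui et al. (2026), which our proof does not use. For $n\ge3$, the range of $m$ is the largest possible. We also show that the guarantee fails if two agents are promised pairs of goods, already for additive valuations and $m=n+3$ (Example 3.2).

In Section 4, we apply the theorem to the price of EFX. For $0\le c\le4$ and $n>c$, we determine the price exactly when $p\le0$, and up to an additive $c$ when $p\in(0,1]$.

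| Objective | Lim et al. (2026): additive, $1\le c\le3$, $n>c$ | This paper: additive or subadditive, $0\le c\le4$, $n>c$ |
|---|---|---|
| $p<0$ | at most $1+c$; lower bound tends to $1$ as $n$ grows | exactly $1+c$ |
| $p=0$ | at most $1+c/n$ | exactly $2^{c/n}$ |
| $0<p\le1$ | between $(n+c)/2$ and $(n+c)\,n^{1/p-1}$ | between $n$ and $n+c$ |

The upper-bound proofs of Lim et al. treat Mahara's completion procedure as one that never lowers the relevant utilities. That procedure only guarantees progress in a lexicographic potential, and Example 3.2 shows that lossless completion is impossible in general. Theorem 3.1 supplies the guarantee their arguments need, so their stated upper bounds do hold.

### 1.2 Related Work

**Few surplus items.** Akrami et al. (2026) proved existence for three agents and seven goods. They show that a counterexample would have a common favorite good and three incompatible "critical conflicts." The private bipartitions in our proof are close in spirit to these conflicts. Cui et al. (2026) handle any number of agents and, as we do, work with a small set of goods that grows one good at a time. For additive valuations, existence is known for four agents and any number of goods (Bu et al., 2027).

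**Completing partial allocations.** For two additive agents, every partial EFX allocation can be completed without loss (Bu et al., 2025). This fails for three additive agents and seven goods (Chaudhury et al., 2024), and Bu et al. (2027) give sufficient conditions under which it holds for three additive agents. We use the envy cycles of Lipton et al. (2004) and the minimal envied subsets of Chaudhury et al. (2021b).

**The price of fairness.** Bei et al. (2021) study this measure for several fairness notions with indivisible goods. Caragiannis et al. (2019a) show that partial EFX allocations can retain half of the optimal Nash welfare under additive valuations. Our Nash lower bound pads their example. Starting from a matching to obtain welfare guarantees is a standard idea (see, e.g., Chaudhury et al., 2021a).

## 2 Preliminaries

Let $N=[n]$ be the set of agents and $G$ a set of $m=n+c$ goods. Each agent $i$ has a *monotone* valuation $v_i:2^G\to\mathbb R_{\ge0}$ with $v_i(\varnothing)=0$, accessed through value queries. It is *subadditive* if $v_i(A\cup B)\le v_i(A)+v_i(B)$ for all $A,B\subseteq G$. We write $A+g$ and $A-g$ for adding and removing a good, and $ab$ or $abc$ for a pair or triple of goods.

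A *partial allocation* $\mathcal A=(A_1,\dots,A_n)$ consists of disjoint bundles. It is *complete* if it allocates every good.

**Definition 2.1 (EFX and EFX$_0$).** A partial allocation is *EFX$_0$* if $v_i(A_i)\ge v_i(A_j-g)$ for all $i,j\in N$ and $g\in A_j$. It is *EFX* if this holds whenever $v_i(g)>0$.

Our positive results hold for EFX$_0$ and our negative results for EFX, so each applies to both notions.

**Definition 2.2 (Individual rationality).** A *single-good endowment* assigns distinct goods $e_i$ to some or all of the agents. A partial allocation is *individually rational* if $v_i(A_i)\ge v_i(e_i)$ for every endowed agent $i$.

**Definition 2.3 ($p$-mean welfare).** For nonzero $p\le1$, let
$$W_p(\mathcal A)=\Big(\frac1n\sum_{i\in N}v_i(A_i)^p\Big)^{1/p}.$$
The Nash welfare $W_0$ is the geometric mean of the utilities, and the egalitarian welfare $W_{-\infty}$ is their minimum. For $p\le0$, the welfare is $0$ if some utility is $0$.

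## 3 EFX + Individual Rationality

### 3.1 Single-Good Endowments

Our main result is the following.

**Theorem 3.1.** *For every instance with monotone valuations and $m\le n+4$, and every single-good endowment, there is a complete allocation that is both EFX$_0$ and individually rational. One can be computed in polynomial time.*

A single-good endowment is itself a partial EFX$_0$ allocation. The next example shows that the theorem does not extend to all such allocations.

**Example 3.2.** Consider four agents with additive valuations over seven goods.

| | $a_1$ | $a_2$ | $b_1$ | $b_2$ | $r$ | $s$ | $g$ |
|---|---|---|---|---|---|---|---|
| $v_1$ | 2 | 2 | 0 | 0 | 6 | 0 | 1 |
| $v_2$ | 0 | 0 | 2 | 2 | 0 | 6 | 1 |
| $v_3$ | 0 | 0 | 4 | 1 | 6 | 0 | 4 |
| $v_4$ | 4 | 1 | 0 | 0 | 0 | 6 | 4 |

The partial allocation $(a_1a_2,\ b_1b_2,\ r,\ s)$ is EFX$_0$ and has utilities $(4,4,6,6)$. Consider a complete allocation that gives everyone at least as much. If agent 3 lacks $r$, she needs both $b_1$ and $g$. Then agent 2 needs $s$, so agent 4 also needs $g$, which is impossible. Hence agent 3 holds $r$. By symmetry agent 4 holds $s$, and agents 1 and 2 keep their pairs.

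If $g$ goes to agent 1, then agent 4 envies her even after $a_2$ is removed. If $g$ goes to agent 3, then agent 1 envies her even after $g$ is removed. The other two cases are symmetric, so the allocation is not EFX.

### 3.2 Seven-Good Markets

The hardest case of Theorem 3.1 is a partial allocation with three pairs, $n-3$ singletons, and one unallocated good. We treat it as an assignment problem.

In an *assignment problem*, $n$ agents have real utilities $u_i$ for $n$ objects. Agent $i$ *accepts* an object $B$ if $u_i(B)\ge0$. An *assignment* gives each agent a different object that she accepts. An agent *envies* an object if she strictly prefers it to her own.

**Definition 3.3.** A *seven-good market* has $n\ge3$ agents, a set $L$ of $n-3$ *large items*, and a set $S$ of seven goods. Each agent has an arbitrary real utility for each large item and each pair in $S$. Her utility for a triple is that of her best pair inside it.

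- A *split* partitions $S$ into two pairs and a triple. It is *feasible* if its three parts, together with $L$, admit an assignment.
- An *$L$-matching* gives the large items to distinct agents who accept them. It leaves out three agents.

We require an $L$-matching $\nu$ such that each agent it leaves out has an *anchor*: a good of $S$ such that she accepts every pair containing it. These three agents are called *free*, and we fix one anchor for each.

**Theorem 3.4.** *If a seven-good market has a feasible split, then some split has an assignment in which the triple or a large item is envied by nobody.*

Intuitively, either outcome lets us place the last good. An unenvied triple can be allocated whole, and an unenvied large item can take one good from the triple. Acceptance encodes the promised values.

To prove the theorem, we keep one agent idle and improve the others until the split becomes infeasible. When this happens, some agent is the only one to accept either of two complementary triples of six goods. There must be exactly three such agents, and their triples can overlap in only two ways, both of which we rule out.

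## 4 Price of EFX

We now turn from individual guarantees to welfare.

**Definition 4.1.** The *price of EFX* of an instance is the maximum of $W_p$ over complete allocations divided by its maximum over complete EFX allocations. Let $\mathrm{PoEFX}(p,n,c)$ be the supremum of this ratio over instances with $n$ agents, $n+c$ goods, monotone subadditive valuations, and positive optimal welfare. Define $\mathrm{PoEFX}_0(p,n,c)$ analogously.

Clearly $\mathrm{PoEFX}\le\mathrm{PoEFX}_0$. We begin with the lower bounds.

**Theorem 4.2.** *Let $0\le c\le4$ and $n>c$. Even for additive valuations in which every good has positive value to every agent,*
$$\mathrm{PoEFX}(p,n,c)\ge\begin{cases}1+c&\text{if }-\infty\le p<0,\\ 2^{c/n}&\text{if }p=0,\\ n&\text{if }0<p\le1.\end{cases}$$

For $p<0$, one poor agent should receive the entire surplus, but EFX forces her to share it. For $p=0$, the worst case instead has $c$ agents each losing half of their utility.

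**Theorem 4.3.** *For $0\le c\le4$, every $n\ge1$, and monotone subadditive valuations,*
$$\mathrm{PoEFX}_0(p,n,c)\le\begin{cases}1+c&\text{if }-\infty\le p<0,\\ 2^{c/n}&\text{if }p=0,\\ n+c&\text{if }0<p\le1.\end{cases}$$

The proof endows each agent with her best good from an optimal allocation and applies Theorem 3.1. Together, the two theorems show that for $1\le c\le4$, Nash welfare is the only $p$-mean whose price tends to $1$ as $n$ grows.

## 5 Conclusion

With monotone valuations and at most four surplus goods, complete EFX allocations can respect every single-good endowment. For subadditive valuations and $n>c$, this determines the price of EFX for all $p\le0$. We leave open the exact price when $n\le c$, and the gap between $n$ and $n+c$ when $p>0$. Our results do not settle existence for additive valuations with $n+5$ goods, with or without endowments.

# Appendix

## A Omitted Proofs in Section 3

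### A.1 Filling a Vacancy

A *draft* for an assignment problem leaves one agent *idle* and one object *vacant*. The other agents are *seated*: they hold distinct objects that they accept. In particular, a seated agent accepts every object she envies.

An *envy path* is a sequence of distinct objects in which the holder of each object envies the next. To *shift* along it, each of these holders takes the next object. Envy cycles are rotated in the same way.

**Lemma A.1.** *Suppose an assignment exists. Consider a draft with vacant object $Q$, and let $\mathcal C$ be the set of other objects from which an envy path leads to $Q$. If $\mathcal C$ contains no envy cycle, there is an assignment in which every agent either*

1. *was seated in the draft and is no worse off, or*
2. *envies no object of $\mathcal C\cup\{Q\}$.*

*In this assignment, $Q$ is unenvied if $\mathcal C=\varnothing$, and some object of $\mathcal C$ is unenvied otherwise.*

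*Proof.* Since an assignment exists, the draft has an augmenting path. This is a sequence of distinct agents $y_0,\dots,y_t$, where $y_0$ is idle, each agent accepts the object of the next, and $y_t$ accepts $Q$. Let $y_s$ be the first who accepts an object of $\mathcal C\cup\{Q\}$. Then none of $y_1,\dots,y_s$ holds an object of $\mathcal C$.

Let each of $y_0,\dots,y_{s-1}$ take the next agent's object. Give $y_s$ her favorite object $B$ in $\mathcal C\cup\{Q\}$. If $B\ne Q$, shift along an envy path from $B$ to $Q$, which lies in $\mathcal C\cup\{Q\}$. The result is an assignment in which $y_0,\dots,y_s$ satisfy (2) and everyone else satisfies (1).

Consequently, an object of $\mathcal C\cup\{Q\}$ that was unenvied in the draft remains unenvied. If $\mathcal C=\varnothing$, then $Q$ is such an object. Otherwise, every agent who envies an object of $\mathcal C$ in the draft also holds one, so acyclicity gives such an object in $\mathcal C$. ∎

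### A.2 Proof of Theorem 3.1

We use Theorem 3.4, which is proved in Section A.3.

Add goods that never affect any value until $m=n+4$, and extend the endowment to all agents. Deleting these goods at the end preserves EFX$_0$ and individual rationality. Next, replace $v_i(A)$ by $v_i(A)+\varepsilon|A|$, with $\varepsilon>0$ small enough to preserve all strict comparisons. A solution for the new valuations is a solution for the old ones. We may thus assume that valuations are strictly increasing under inclusion, so individually rational bundles are nonempty.

Call a partial allocation *admissible* if it is EFX$_0$ and individually rational, and nobody envies an unallocated good. One exists: among individually rational allocations of one good per agent, take one of maximum total utility. Call a bundle *heavy* if it has at least two goods.

Suppose no admissible allocation is complete. Choose an admissible $\mathcal X$ that maximizes the number $k$ of heavy bundles and, subject to this, the total utility. Let $g$ be an unallocated good. As $m=n+4$, we have $k\le3$.

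There is no envy cycle, since rotating it would raise the total utility. Every singleton bundle is envied, since otherwise adding $g$ to it would increase $k$. Hence $k\ge1$, and every bundle is reached by an envy path from a heavy bundle.

Let $L$ be the set of goods held as singletons, and let $S=G\setminus L$, so that $|S|=k+4$. In $\mathcal X$, every agent $i$ has utility at least
$$\theta_i:=\max\Big\{v_i(e_i),\ \max_{s\in S}v_i(s)\Big\}.$$

**Case 1: $k=1$.** Let $P$ be the heavy bundle. Its holder envies $P+g$. Let $Z\subseteq P+g$ be inclusion-minimal among sets envied by some agent, and let $w$ envy $Z$. Then $|Z|\ge2$. Shift along an envy path from $P$ to the bundle of $w$, and give $Z$ to $w$. The result is admissible, has one heavy bundle, and has larger total utility, a contradiction.

**Case 2: $k=2$.** Let $z$ be the holder of one heavy bundle. For $P\subseteq S$ with $|P|\in\{2,3\}$, let $\theta_i^P$ be the maximum of $\theta_i$ and agent $i$'s values for the proper subsets of $P$. A *$P$-draft* gives $P$ and the goods of $L$ to the agents other than $z$, one object each, so that each such agent $i$ receives at least $\theta_i^P$.

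Given a $P$-draft, put $Q=S\setminus P$. Call a proper subset of $Q$ *safe* if no seated agent envies a proper subset of it. All singletons and pairs in $Q$ are safe, and so is every subset of a safe set. Consider the assignment problem on $L\cup\{P,Q\}$ in which agent $i$ values $Q$ as her best safe set and accepts the objects worth at least $\theta_i^P$. Call the draft *feasible* if this problem has an assignment.

Making $z$ idle in $\mathcal X$ gives a feasible draft, because her bundle is safe. Choose a feasible draft, over all $P$, that maximizes the total value received by the seated agents. It has no envy cycle, because a rotation keeps safe sets safe and hence preserves feasibility.

*No envy path leads from $P$ to $Q$.* Suppose one does. Let $a$ hold $P$, and let the last holder $w$ on the path envy the safe set $Z$. Then $|Z|\in\{2,3\}$. Shifting, with $w$ taking $Z$, yields a $Z$-draft of larger total value, with vacant object $Q'=S\setminus Z$. We show that this draft is feasible, which is a contradiction.

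Since $Z$ was safe, every seated agent $i$ values her old object at least $\theta_i^Z$. Moreover, $P$ is a safe subset of $Q'$, so $a$ accepts $Q'$. Let $R$ consist of $z$ and all agents reachable from her by repeatedly passing from an agent to the holder of an object she accepts. If someone in $R$ accepts $Q'$, we have an augmenting path and the draft is feasible.

Otherwise $a\notin R$. Then $w\notin R$, since the old objects along the path lead from $w$ back to $a$. So nobody in $R$ accepts $Z$ or $Q'$. For such an agent $i$, the threshold $\theta_i^Z$ is attained neither by a good of $S$ nor by a subset of $Z$. Thus $e_i\in L$ and she accepts $e_i$. This gives $|R|$ distinct objects held by the $|R|-1$ agents of $R-z$, which is impossible.

Now apply Lemma A.1, noting that $\mathcal C\subseteq L$.

- Suppose $\mathcal C=\varnothing$. No seated agent envies a proper subset of $Q$, because a minimal envied one would be safe. Hence every proper subset of $Q$ is safe. As $Q$ is unenvied in the assignment, giving all of $Q$ to its holder yields a complete admissible allocation.
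- Otherwise, some $\ell\in L$ is unenvied in the assignment. Give the holder of $Q$ her best safe set $Y$, which has at least two goods, and add a good of $Q\setminus Y$ to $\ell$. Agents satisfying (1) envy no proper subset of $Y$ because $Y$ is safe. Agents satisfying (2) envy none because these subsets are safe themselves. We obtain an admissible allocation with three heavy bundles.

Both outcomes are contradictions.

**Case 3: $k=3$.** Now $S$ consists of three allocated pairs and $g$. Define a seven-good market by $u_i=v_i-\theta_i$ on large items and pairs. Adding $g$ to one of the three pairs gives a feasible split.

If $\theta_i$ is attained by a good of $S$, that good is an anchor for $i$. Every other agent accepts her own endowment, which lies in $L$. Match these agents to their endowments. Since an $L$-matching exists, augmenting paths extend this to an $L$-matching $\nu$ in which they all remain matched. The three agents left out by $\nu$ therefore have anchors.

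Take the assignment given by Theorem 3.4. Every agent $i$ receives at least $\theta_i$, so individual rationality holds and nobody envies a single good of $S$. If the triple is unenvied, nobody envies a pair inside it, and the allocation is EFX$_0$. If a large item is unenvied, let the holder of the triple keep her best pair, and add the third good to that item. This allocation is also EFX$_0$. Either way we have a complete admissible allocation, the final contradiction.

**Running time.** The padded instance has a solution with nonempty bundles, so at most eight goods lie in its heavy bundles. As in Lim et al. (2026), enumerate the $O(n^8)$ partitions of this form. For each, join an agent to a bundle if she values it at least as much as her endowment and as every bundle with one good removed. A perfect matching in any of these graphs is a solution. ∎

### A.3 Proof of Theorem 3.4

Fix a counterexample with the fewest agents. Thus, in every assignment for every split, the triple and all large items are envied.

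#### Step 1: A criterion for feasibility

**Lemma A.2.** *For every nonempty $D\subseteq L$, at least $|D|+2$ agents accept an item of $D$.*

*Proof.* Let $J$ be the set of these agents, and suppose $|J|\le|D|+1$. Fix an assignment $\sigma$ with no envy cycle inside $D$, and let $H\subseteq J$ be the holders of $D$. Call an item of $D$ *exposed* if no agent of $H$ envies it. Every item of $D$ is reached from an exposed item by an envy path inside $D$.

Exposed items must be envied by someone. Hence $J=H+a$ for an agent $a\notin H$ who envies all of them. We can therefore *release* any $w\in H$: let $a$ take an exposed item from which an envy path leads to the item of $w$, and shift along this path. Then $D$ is held by $J-w$, and none of these agents is worse off than in $\sigma$.

Let $f$ be the member of $J$ who holds no item of $D$ under $\nu$. Delete $D$, and replace $J$ by a single agent $a^*$. She ranks the remaining large items and the pairs in four tiers, from best to worst:

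1. those envied in $\sigma$ by an agent of $H$;
2. the remaining ones accepted by $a$, in the order of $u_a$;
3. the remaining ones accepted by $f$, in the order of $u_f$;
4. all others.

She accepts exactly the first three tiers. A triple lies in the tier of its best pair. Since $a^*$ accepts everything that $a$ or $f$ accepts, both $\sigma$ and $\nu$ carry over, with $a^*$ inheriting the anchor of $f$ if $f$ is free.

By minimality, the smaller market has an assignment in which an object $B$, the triple or a large item, is unenvied. Let $I$ be the object of $a^*$. We extend this assignment to the original market.

- If $I$ is in tier 1, release an agent $w\in H$ who envies $I$, and give it to her. No agent of $H$ is worse off than in $\sigma$, so the exposed item taken by $a$ is unenvied.
- If $I$ is in tier 2, give it to $a$, and let $H$ hold $D$ as in $\sigma$. The object $B$ is not in tier 1, and $a$ does not prefer it to $I$. So $B$ is unenvied.
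- If $I$ is in tier 3, then $f\ne a$. Release $f$ and give her $I$. The object $B$ is not in tier 1 or 2, and $f$ does not prefer it to $I$. Again $B$ is unenvied.

Each case is a contradiction. ∎

We record three consequences.

**(a)** Any two agents are left out together by some $L$-matching. This follows from Lemma A.2 and Hall's theorem.

**(b)** A split is feasible if every part is accepted by someone and no two parts are accepted only by one and the same agent. To check Hall's condition, take $D\subseteq L$ together with some parts. If all three parts are taken, use the holders of $D$ under $\nu$ and the three free agents. If at most two are taken, use Lemma A.2 when $D\ne\varnothing$ and the hypothesis otherwise.

**(c)** The triple of a feasible split is accepted by at least two agents, namely its holder and an agent who envies it.

We also use alternating paths between two $L$-matchings $\mu$ and $\mu'$. Suppose $w$ is left out by $\mu$ but not by $\mu'$. In the *chain from $w$ toward $\mu'$*, agent $w$ takes her $\mu'$-item from its holder under $\mu$. That agent takes her own $\mu'$-item, and so on, until an agent left out by $\mu'$ is displaced. Stopping at any displaced agent gives an $L$-matching. Chains from different agents are disjoint.

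#### Step 2: Moves and breaks

From now on, the vacant object of a draft is always the triple. A draft is *feasible* if its split is.

A *move* shifts along an envy path that starts at a pair $P$, passes only through large items, and ends at the triple. The last holder takes a pair $Z$ that she envies inside the triple. If $q$ is the third good of the triple and $T$ is the other pair, the split changes as follows:
$$(P,\ T,\ Z+q)\ \longrightarrow\ (Z,\ T,\ P+q).$$
The idle agent is unchanged, nobody is worse off, and someone is better off.

Every feasible draft admits a move. Otherwise the set $\mathcal C$ of Lemma A.1 contains only large items. Rotating envy cycles inside $\mathcal C$ cannot enlarge it, so we may assume there are none. The lemma then leaves the triple or a large item unenvied, a contradiction.

A *run* starts from a feasible draft and makes moves as long as the draft is feasible. Since total utility increases, every run ends with a move from a feasible split to an infeasible one. We call such a move a *break*.

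**Lemma A.3.** *In a break, the same agent $j$ gives up $P$ and takes $Z$. Moreover, we can write $T=gx$ so that:*

1. *$g$ is the anchor of every free agent other than $j$;*
2. *the triples $P+q$ and $Z+x$ are accepted by $j$ and by nobody else;*
3. *an agent other than $j$ accepts $xu$ for some $u\in P$.*

*Proof.* The holder of $T$ accepts $T$ and takes no part in the move. The first agent on the path accepts $P+q$, and the last accepts $Z$. By (b), these are the same agent $j$, and nobody else accepts $Z$ or $P+q$. Hence all free agents other than $j$ have their anchors in $T$.

Write $T=gx$ and $Z=z_1z_2$. If both $g$ and $x$ were anchors of such agents, then $(gz_1,\ xz_2,\ P+q)$ would be feasible by (b), contradicting (c). This proves (1). At least two agents now accept every pair containing $g$, so (b) gives:

> **(d)** A split is feasible if its two parts avoiding $g$ can be given to two different agents who accept them.

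If an agent other than $j$ accepted a pair in $Z+x$, the split with that pair and the triple $P+q$ would be feasible by (d). This contradicts (c) and proves (2).

By (c), an agent other than $j$ accepts a pair in the old triple $Z+q$. The split with that pair and the triple $P+x$ is feasible by (d). By (c) again, an agent other than $j$ accepts a pair in $P+x$. This pair is not $P$, which proves (3). ∎

There are three free agents, so $g$ is the same for all breaks. Put $S'=S-g$. A *private bipartition* of agent $j$ is a partition of $S'$ into two triples, called *sides*, that are accepted by $j$ and by nobody else. In a break, we call $Z$ the *target*, $x$ the *extra good*, and the agent $j$ *critical*.

For a critical agent $j$, let $Y_j$ be her best target over all her breaks. A pair is *final* for $j$ if she values it at least as much as $Y_j$. She is *settled* in a draft if she is idle or has utility at least $u_j(Y_j)$. A settled agent remains settled during a run and cannot make its break. Therefore:

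> **(e)** No feasible draft has all critical agents settled.

By Lemma A.3(3), another agent accepts a pair in $S'\setminus Y_j$. Choose $s\in S'$ outside this pair and $Y_j$, and put $T_j=gs$. The split with pairs $Y_j$ and $T_j$ is feasible by (d), and every free agent other than $j$ accepts $T_j$.

For any $i\ne j$, some $L$-matching leaves out $i$, $j$, and a third agent who is free. Indeed, apply (a), and if the third agent left out is not free, follow her chain toward $\nu$. We thus have a feasible draft in which $i$ is idle, $j$ holds $Y_j$, and a free agent holds $T_j$. A run from this draft is an *$(i,j)$-run*. Its break is made by an agent outside $\{i,j\}$.

#### Step 3: The three critical agents

A feasible draft exists, so some agent $j$ is critical. An $(i,j)$-run gives a second critical agent, and taking her as $i$ gives a third. Name them $1,2,3$, and let $(i,j,k)$ denote any ordering of them.

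Choose private bipartitions $\pi_1,\pi_2,\pi_3$ of these agents. They are distinct. A pair inside a side of $\pi_i$ can be accepted only by $i$, so a pair lying inside sides of two of these bipartitions is accepted by nobody.

Two distinct partitions of six goods into triples differ by swapping one good from each side. The swaps that turn $\pi_1$ into $\pi_2$ and into $\pi_3$ share either one good or none. This gives two types.

**Type I.** We can write $S'=\{a_1,a_2,a_3,h,h',y\}$, with
$$\pi_i=(a_ihh'\mid a_ja_ky).$$
Agent $i$ accepts $a_ja_k$ and at least one of $a_ih$ and $a_ih'$. Nobody else accepts any of these three pairs. Apart from these nine pairs, only $yh$ and $yh'$ can be accepted within $S'$.

**Type II.** We can write $S'=\{a_1,a_2,a_3,b_1,b_2,b_3\}$, with
$$\pi_i=(a_ja_kb_i\mid b_jb_ka_i).$$
Agent $i$, and nobody else, accepts $a_ja_k$ and $b_jb_k$. No other pair inside a side of $\pi_i$ is accepted.

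In both types, every bipartition of $S'$ has one of $a_1a_2$, $a_1a_3$, $a_2a_3$ inside a side. So no fourth agent has a private bipartition, and **exactly three agents are critical**. Also, every private bipartition of agent $i$ has $a_j,a_k$ on one side and $a_i$ on the other.

#### Step 4: What the runs imply

Call a pair $Z$ *available* to $j$ if the objects $L\cup\{Z\}$ can be given to the agents outside $\{i,k\}$, one each, so that everyone accepts her object and $j$ has utility at least $u_j(Y_j)$. An *$(i,j)$-draft* is a draft in which $i$ is idle and $j$ is settled.

**Lemma A.4.** *For every ordering $(i,j,k)$ of the critical agents:*

1. *Every pair that is final for $j$ is available to $j$.*
2. *No feasible split has one pair available to $j$ and the other final for $i$ or $k$.*
3. *Some break by $k$ has an extra good $x$ such that $gx$ is available to $j$ and some $(i,j)$-draft has both pairs in $S'-x$.*
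4. *Some $(i,j)$-draft has both pairs disjoint from $Y_j$, and one of them is available to $j$.*

*Proof.* We start with an observation. No $L$-matching leaves out $i$, $k$, and a third agent who is free, while giving $j$ an item of utility at least $u_j(Y_j)$. Otherwise we could give $Y_k$ to $k$ and $T_k$ to the free agent, contradicting (e).

Take an $(i,j)$-run. Its break is made by $k$. Just before the break, $k$ holds one pair and some agent $w$ holds $gx$. By the observation, either $w=j$ or $w$ is not free.

(1) It suffices to find an $L$-matching $\mu$ that leaves out $1,2,3$. If $w=j$, the draft just before the break provides one. Otherwise, follow the chain from $w$ toward $\nu$. It ends at a free agent, so by the observation it must displace $j$. Stopping there gives $\mu$.

(2) Assign $L$ and the available pair as in the definition. Give the final pair to its agent, and leave the remaining critical agent idle. Feasibility would contradict (e).

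(3) The draft just before the break shows that $gx$ is available to $j$. Initially, $j$ held $Y_j\subseteq S'$, and the other pair was held by a free agent different from $j$. So $w$ did not start with $gx$ and must have taken it in a move. Just before that move, both $g$ and $x$ were in the triple.

(4) Agent $j$ gives up $Y_j$ before the break. In the resulting draft, $Y_j$ lies in the triple. If $j$ holds a pair of this draft, it is available to her by (1). If $k$ holds a pair, the other pair is available to $j$ by definition.

Otherwise both pair holders are noncritical. Their chains toward $\mu$ are disjoint and end at $j$ and $k$, in some order. Carry out the chain that ends at $k$. Agent $j$ keeps her item, so the other holder's pair is available to her. ∎

By (d) and Lemma A.4(2), a pair in $S'$ that is available to $j$ must meet both $Y_i$ and $Y_k$. In particular, **$Y_1,Y_2,Y_3$ intersect pairwise**.

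#### Step 5: Type II is impossible

A private bipartition of agent $i$ separates $a_i$ from $a_j,a_k$, and likewise separates $b_i$ from $b_j,b_k$. It must therefore be $\pi_i$. So every break by $i$ has the same target $Y_i$, the pair she prefers among $a_ja_k$ and $b_jb_k$.

Since the targets intersect pairwise, we may assume by symmetry that $Y_i=a_ja_k$ for all $i$. Every break by agent 2 then has extra good $b_2$. By Lemma A.4(3), the pair $gb_2$ is available to agent 1. But the split
$$(gb_2,\ a_1a_2,\ a_3b_1b_3)$$
is feasible by (d), since $a_1a_2=Y_3$ and agent 2 accepts $b_1b_3$. This contradicts Lemma A.4(2).

#### Step 6: Type I is impossible

Below, $(\eta,\eta')$ denotes an ordering of $h$ and $h'$.

**Claim 1.** *The only private bipartition of agent $i$ is $\pi_i$.*

*Proof.* Otherwise, by symmetry, agent 1 has the private bipartition $(a_2a_3h'\mid a_1hy)$. Then the agents other than 1 accept none of $a_2h'$, $a_3h'$, and $yh$. Apart from possibly $yh'$, the pairs in $S'$ that they accept are exactly $a_1a_3$ and $a_2h$ for agent 2, and $a_1a_2$ and $a_3h$ for agent 3.

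In a private bipartition of agent 3, the side containing $a_1a_2$ cannot contain $h$, because agent 2 accepts $a_2h$. Its sides are therefore $a_1a_2$ and $a_3h$, completed by $h'$ and $y$ in some order. So every extra good of agent 3 is $h'$ or $y$.

By Lemma A.4(3), some $(1,2)$-draft has both pairs in $S'$, with neither equal to $yh'$. These pairs are held by agents 2 and 3. But each of $a_1a_3,\,a_2h$ meets each of $a_1a_2,\,a_3h$, a contradiction. ∎

Thus a break by agent $i$ either has target $a_ja_k$ and extra good $y$, or goes from $a_ja_k$ to a target $a_i\eta$ and has extra good $\eta'$.

**Claim 2.** *The pair $a_ja_k$ is not final for agent $i$.*

*Proof.* Suppose it is. Apply Lemma A.4(3) to $(i,j,k)$, and suppose first that $x=\eta'$. Then some $(i,j)$-draft has both pairs in $\{a_1,a_2,a_3,\eta,y\}$. Two disjoint pairs in $\{a_1,a_2,a_3,\eta\}$ cannot be accepted by different agents. So one of the two pairs is $y\eta$, and its holder is not $i$.

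The split $(g\eta',\ a_ja_k,\ a_i\eta y)$ is now feasible by (d), contradicting Lemma A.4(2). Hence $x=y$, and $gy$ is available to $j$.

The same argument applies to the ordering $(i,k,j)$. It gives an $(i,k)$-draft with both pairs in $\{a_1,a_2,a_3,h,h'\}$. Their holders must be $j$ and $k$. For the pairs to be disjoint, $k$ must hold $a_k\eta$ and $j$ must hold $a_j\eta'$, for some ordering $(\eta,\eta')$. As $k$ is settled, $a_k\eta$ is final for her. The split $(gy,\ a_k\eta,\ a_ia_j\eta')$ is feasible by (d), again contradicting Lemma A.4(2). ∎

By Claim 2, each $Y_i$ is $a_ih$ or $a_ih'$. These pairs intersect pairwise, so we may assume that $Y_i=a_ih$ for all $i$. Applying Lemma A.3(3) to a break with target $Y_1$ shows that some critical agent $j$ accepts $a_jh'$. Fix this $j$, and let $i,k$ be the other two.

By Lemma A.4(4), some $(i,j)$-draft has pairs
$$Z,Z'\subseteq\{g,\ h',\ y,\ a_i,\ a_k\},$$
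with $Z$ available to $j$. We rule out every possibility for $Z$.

- **$g\notin Z$.** The candidates are $a_ih'$, $a_kh'$, $a_ia_k$, and $yh'$. The first two can be accepted only by $i$ and $k$, respectively. The third is accepted only by $j$ and is not final for her. The fourth misses $Y_k$. So none of them is available to $j$.
- **$Z=ga_i$ or $Z=gy$.** The split with pairs $Z$ and $Y_k=a_kh$ has $a_jh'$ in its triple. It is feasible by (d), contradicting Lemma A.4(2).
- **$Z=ga_k$.** The same argument applies with $Y_i$ in place of $Y_k$.
- **$Z=gh'$.** Then $Z'\subseteq\{y,a_i,a_k\}$, so $Z'=a_ia_k$ and its holder is $j$. As $j$ is settled, this pair is final for her, contradicting Claim 2.

Both types are impossible, which proves the theorem. ∎

## B Omitted Proofs in Section 4

### B.1 Proof of Theorem 4.2

All valuations below are additive. Fix $\varepsilon\in(0,1)$, and let every unspecified value be $\varepsilon/(2m)$. All values are then positive, so EFX and EFX$_0$ coincide.

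**Case 1: $-\infty\le p<0$.** There are $c+1$ common goods, and one private good for each agent other than agent 1. Let $M\ge2$. Agent 1 values each common good at $1$, and agents $2,\dots,c+1$ value each at $M^2$. Every private good is worth $M$ to its agent.

Giving all common goods to agent 1 and each private good to its agent yields utilities $(c+1,M,\dots,M)$. As $M\to\infty$, this welfare tends to $(c+1)\,n^{-1/p}$, where we read $n^{-1/p}=1$ for $p=-\infty$.

If agent 1 holds at least two common goods, one of the agents $2,\dots,c+1$ holds none. That agent has utility at most $M+\varepsilon<M^2$, so EFX fails. Hence every EFX allocation gives agent 1 at most $1+\varepsilon$ and has welfare at most $(1+\varepsilon)\,n^{-1/p}$. Letting $M\to\infty$ and $\varepsilon\to0$ gives the bound $1+c$.

**Case 2: $p=0$.** There are $c$ common goods, each worth $1+\varepsilon$ to agents $1,\dots,c+1$. Every agent also has a private good worth $1$ to her. Giving each private good to its agent, and the common goods to agents $1,\dots,c$, one each, yields Nash welfare at least $2^{c/n}$.

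In any allocation, one of the first $c+1$ agents holds no common good and has utility below $1+\varepsilon$. EFX therefore forces every common good to be a singleton bundle. So all utilities are at most $1+\varepsilon$. Letting $\varepsilon\to0$ gives the bound $2^{c/n}$.

**Case 3: $0<p\le1$.** There are $n$ common goods, each worth $1$ to agent 1 and $\varepsilon$ to everyone else, and $c$ further goods. Giving everything to agent 1 yields welfare at least $n\cdot n^{-1/p}$.

If agent 1 holds at least two common goods, another agent holds none and has utility below $\varepsilon$, so EFX fails. Hence every EFX allocation gives agent 1 at most $1+\varepsilon$ and every other agent at most $m\varepsilon$. The resulting upper bound on welfare tends to $n^{-1/p}$ as $\varepsilon\to0$, which gives the bound $n$. ∎

### B.2 Proof of Theorem 4.3

Let $\mathcal A$ be a complete allocation maximizing $W_p$, with $W_p(\mathcal A)>0$. Endow each agent who has a nonempty bundle with her most valuable good $e_i\in A_i$. By Theorem 3.1 and subadditivity, there is a complete EFX$_0$ allocation $\mathcal X$ with
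$$v_i(X_i)\ \ge\ v_i(e_i)\ \ge\ \frac{v_i(A_i)}{|A_i|}\qquad\text{whenever }A_i\ne\varnothing.$$

The function $W_p$ is nondecreasing and homogeneous of degree one in the utilities. Since $|A_i|\le n+c$, the bound for $p>0$ follows.

For $p\le0$, positive welfare implies that every $A_i$ is nonempty, so $\sum_i(|A_i|-1)=c$ is a sum of nonnegative terms. Hence $|A_i|\le1+c$, which gives the bound for $-\infty\le p<0$. Finally,
$$\prod_{i\in N}|A_i|\ \le\ \prod_{i\in N}2^{|A_i|-1}\ =\ 2^c,$$
so $W_0(\mathcal X)\ge2^{-c/n}\,W_0(\mathcal A)$. ∎
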